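# DEPTH BUYS VOCABULARY: A SHARP THRESHOLD AT WHICH TEXT PROMPTS CATCH UP WITH CONTINUOUS PROMPTS

Claude

*Autonomous unpublished manuscript*

## Abstract

At the first layer of a transformer with width $d$ and $V$ tokens, text of any length reaches only about $\sqrt{2\log V/d}$ as far in a generic direction as a continuous prompt. We determine whether this handicap survives to the output of a pre-norm decoder with Gaussian weights, multi-head softmax attention, rotary positions and MLPs. At depth $\ell$, the best cosine that text can produce between the final state and a prescribed target has order $\min\{1,e^{\gamma\sqrt\ell}\sqrt{\log V/d}\}$, with an explicit $\gamma$. This gives a sharp threshold at $\ell_*=\log^2(d/(2\log V))/(4\gamma^2)$.

Below the threshold, no text prompt asymptotically improves on the squared error of the empty prompt, while continuous prompts drive that error to zero as soon as $\ell\to\infty$. Above it, one text prompt sends quasi-polynomially many single-token queries to arbitrary prescribed targets, and one pass over the vocabulary finds it. Without MLPs we also obtain the exact leading constant below the threshold, including at every fixed depth. The limit on text holds for every vocabulary. The matching construction allows polynomial vocabularies at fixed depth and uses a quasi-polynomial one at the threshold.

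## 1 Introduction

Someone whose continuous prompt beats every text prompt they have found would like to know whether to keep searching. Anonymous (2026), our starting point, show that in a one-head, one-layer Gaussian model further search can be futile: the vocabulary fixes a risk frontier that no prompt length can cross. They also measure the first-layer reach of text in a pretrained model, about 12% of that of a continuous vector and close to $\sqrt{2\log V/d}$. They then show that such first-layer quantities cannot, by themselves, bound the loss at the output. This leaves open the question behind their work: *is text less expressive than a continuous prompt at the output of a deep transformer?*

Two intuitions conflict. Deeper layers see combinations of tokens, so a prompt of length $L$ might act as a vocabulary of size $V^L$. But attention only averages, and an average reaches no further than its best term. For Gaussian weights, each intuition prevails on one side of a sharp threshold.

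- **What no text prompt can do** (Proposition 2). Each layer multiplies the reach of text by at most an explicit factor. The bound covers all prompt lengths, and even prompts chosen separately for each query.
- **What one text prompt can do** (Theorem 1). The product of these factors is attained up to a constant. By selecting tokens we make the frozen random heads carry out a tree-shaped computation, which accumulates the small contributions of many tokens.
- **Where the gap closes** (Corollary 3). The optimal text risk falls from its trivial value to zero in a window of $O(\sqrt{\ell_*})$ layers around $\ell_*$.

**Contribution.** We give matching upper and lower bounds on what text can express at the output of a deep transformer whose weights were not designed for prompting. The main new ingredient is the construction, which programs every attention head at once through the choice of tokens. The probabilistic tools are classical and are credited below.

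**Practical takeaway.** A first-layer deficit of text should not be extrapolated to the output. In our model it is erased once the total number of heads is a sufficiently large multiple of $\log^2d$.

## 2 Related work, and what it leaves open

The closest result is the frontier of Anonymous (2026), proved for one head and one layer with $\log V$ of order $d^{1/4}$. Our model differs, and their theorem is unaffected by ours. Petrov et al. (2024) separate continuous from discrete prompts in constructed transformers at fixed length. Hsu & Lai (2026) prove that continuous prompts make a random one-layer transformer a universal approximator. Yu et al. (2026) prove that hard-prompt optimization is NP-hard and that polynomial-length hard prompts are not complete. Meyer et al. (2025) bound what prompts can memorize by covering arguments, and Bhargava et al. (2023) bound the reachable set of a self-attention layer. Mishra et al. (2026) show that steered activations almost surely have no exact text preimage, and leave approximate reachability open. We decide approximate reachability of a prescribed direction for Gaussian weights. We know of no earlier matching bounds in depth, and no earlier threshold.

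Several ideas in the proofs come from elsewhere. Passing Gaussian complexity through convex hulls and contractions follows Bartlett & Mendelson (2002), and Trauger & Tewari (2024) obtain length-free complexity bounds for transformers. Conditioning on a few projections of a Gaussian matrix follows Bolthausen (2014); Montanari & Wu (2022) use it for adversarial examples in random networks. Our overlap recursion is in the style of Poole et al. (2016). Simulating a distribution by selecting from a random list is rejection sampling, as in Harsha et al. (2010). Our repeated first token plays the role of an attention sink (Xiao et al., 2024).

## 3 Theory

### 3.1 Setting and the frontier

Fix a number of heads $H$, gains $\sigma>0$ and $\tau\ge0$, and a Lipschitz activation $\varphi$ with $\mathbb E\varphi(Z)=0$ and $\mathbb E\varphi(Z)^2=1$ for $Z\sim N(0,1)$. Constants $c,C>0$ depend only on these. The width $d$ is a multiple of $H$, and $N(x)=x/|x|$ with $N(0)=0$.

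For layers $k\le\ell$ and heads $h\le H$, the following have independent $N(0,1/d)$ entries:

- the embeddings $E_1,\dots,E_V\in\mathbb R^d$;
- the query, key and value matrices $Q_{kh},K_{kh},U_{kh}\in\mathbb R^{(d/H)\times d}$;
- the output matrices $O_{kh}\in\mathbb R^{d\times(d/H)}$ and $B_k\in\mathbb R^{d\times4d}$.

Independently, $A_k\in\mathbb R^{4d\times d}$ has standard Gaussian entries. Put $W_{kh}=O_{kh}U_{kh}$ and $\psi_k(y)=\varphi(A_ky)/\sqrt{4d}$. Let $R_0,R_1,\dots$ be any deterministic orthogonal matrices, such as rotary encodings or identities. Starting from the embedding $x_i^0$ at position $i$, the network computes

$$S^{kh}_{ij}=\sqrt{dH}\,\big\langle Q_{kh}N(x_i^{k-1}),\,R_{i-j}K_{kh}N(x_j^{k-1})\big\rangle,\qquad a_{kh}(i)=\frac{\sum_{j\le i}e^{S^{kh}_{ij}}N(x_j^{k-1})}{\sum_{j\le i}e^{S^{kh}_{ij}}},$$

$$x_i^{k-1/2}=x_i^{k-1}+\frac{\sigma}{\sqrt\ell}\sum_hW_{kh}a_{kh}(i),\qquad x_i^k=x_i^{k-1/2}+\frac{\tau}{\sqrt\ell}B_k\psi_k\big(N(x_i^{k-1/2})\big).$$

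Scores have the usual unit variance, and $1/\sqrt\ell$ is the residual scaling of Radford et al. (2019). For a prompt $p$ followed by a query $q$, the output is $F(p,q)=N(x^\ell_{\rm last})$.

A *task* consists of $n$ distinct query tokens $q_i$ and unit targets $z_i$, chosen independently of the weights. The prompt may depend on the task and the weights, but it is shared by all queries. The reach and the risk of text are

$$\kappa=\sup_p\frac1n\sum_i\langle z_i,F(p,q_i)\rangle,\qquad \mathcal R=\inf_p\frac1n\sum_i|F(p,q_i)-z_i|^2=2-2\kappa,$$

where $p$ ranges over token sequences of every finite length. Define $\kappa_{\rm soft}$ and $\mathcal R_{\rm soft}$ in the same way over sequences of vectors of norm at most $2$. Finally, set

$$\kappa_0=\sqrt{\frac{2\log V}{d}},\qquad r_k=\sqrt{1+\frac{\tau^2k}{\ell}},\qquad \beta_k=\frac{\sigma}{r_k}\sqrt{\frac H\ell},\qquad \Lambda_k=\prod_{j=0}^{k-1}(1+\beta_j),$$

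$$\boxed{s=(\Lambda_\ell-1)\,\kappa_0.}$$

**Theorem 1 (Depth–vocabulary frontier).** *Let $V\to\infty$ and $\log V=o(d)$. Suppose $\ell+\log n\le\lambda\le(\log V)^{1/30}$ for some $\lambda\to\infty$. For every sequence of tasks:*

1. *$\kappa\ge c\min\{1,s\}$ with probability tending to one, and $\kappa=O_{\Pr}(s)$.*
2. *If $s\to\infty$, then $\kappa\to1$ in probability.*
3. *If $\tau=0$ and $s\to0$, then $\kappa/s\to1$ in probability.*
4. *$\kappa_{\rm soft}\ge c$ with probability tending to one. If $\ell\to\infty$, then $\kappa_{\rm soft}\to1$ in probability.*

*Each lower bound is attained on all $n$ queries simultaneously by a prompt of length at most $2e^{\lambda^9}$.*

The upper bound needs no growth conditions. Let $\bar\kappa=\frac1n\sum_i\sup_p\langle z_i,F(p,q_i)\rangle\ge\kappa$, which allows a different prompt for each query.

**Proposition 2 (A limit at every length).** *For all $d,\ell,n$, all $V\ge2$, arbitrary fixed query strings and every $J\ge1$,*

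$$\Pr(\bar\kappa>Js)\le C/\sqrt J.$$

### 3.2 The threshold

Comparing $\sum_k\beta_k$ with an integral, and using $\sum_k\beta_k^2\le C$, gives

$$\log\Lambda_\ell=\gamma\sqrt\ell+O(1),\qquad \gamma=\frac{2\sigma\sqrt H}{1+\sqrt{1+\tau^2}}.$$

Since $\Lambda_\ell\ge1+c$, the quantity $s$ is within constant factors of $e^{\gamma(\sqrt\ell-\sqrt{\ell_*})}$, where

$$\ell_*=\Big(\frac1{2\gamma}\log\frac{d}{2\log V}\Big)^2.$$

Taking $\lambda$ of order $\log^2d$ in Theorem 1 gives the following.

**Corollary 3 (Sharp depth threshold).** *Let $(\log d)^{61}\le\log V=o(d)$ and $\ell+\log n=O(\log^2d)$. Then, in probability,*

$$\mathcal R\to\begin{cases}2&\text{if }\sqrt\ell-\sqrt{\ell_*}\to-\infty,\\[2pt]0&\text{if }\sqrt\ell-\sqrt{\ell_*}\to+\infty,\end{cases}\qquad\qquad \mathcal R_{\rm soft}\to0\ \text{ whenever }\ell\to\infty.$$

The empty prompt has risk $2+o_{\Pr}(1)$. At growing depths below the threshold, text therefore gains nothing while continuous prompts solve the task. Above it, text is asymptotically as good as any means of adaptation, including changing the weights. The vocabulary scaling $\log V\asymp d^{1/4}$ of Anonymous (2026) is covered, with $\ell_*\sim(3\log d/(8\gamma))^2$.

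**Corollary 4 (The exact value of length at fixed depth).** *Let $\tau=0$ and fix $\ell$ and $n$. If $V\to\infty$ and $\log V=o(d)$, then*

$$\kappa=(1+o_{\Pr}(1))\Big[\big(1+\sigma\sqrt{H/\ell}\,\big)^\ell-1\Big]\sqrt{\frac{2\log V}{d}}.$$

This is Theorem 1(3) with $\lambda=(\log V)^{1/30}$. At $\ell=H=\sigma=1$ it recovers the first-layer value $\kappa_0$. In general, unlimited length is worth exactly as much as replacing $V$ by $V^{(\Lambda_\ell-1)^2}$ in that value.

Length is needed as well as depth. There are at most $V^{L+1}$ prompts of length at most $L$, and each fixed prompt gives an output uniform on the sphere. Their expected reach is thus at most $\sqrt{L+1}\,\kappa_0$ at any depth.

### 3.3 Why the two bounds meet

*Proof sketch.* For the upper bound, let every head read any convex combination of reachable states. Gaussian width is unchanged by convex hulls and adds over heads, so each layer multiplies it by about $1+\beta_k$. All the MLPs together add only a constant factor.

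To attain this growth, each position receives a direction $v$ to aim for. For each lower layer and head it is given many helper positions, called children, that aim for $W_{kh}^\top v$. Averaging the children keeps their signal and cancels their noise.

The difficulty is making random heads attend to the right children. Selecting among $V$ tokens lets us shift a Gaussian embedding by almost $\sqrt{2\log V}$ standard deviations. We spend a vanishing share of this shift on aligning each child's key with its parent's query, and the rest on signal. Although there may be far more positions than dimensions, in the intended computation each score involves at most two of that head's alignments, which controls interference. Appendices A–C give the full proofs.

## 4 Discussion and limitations

The weights are Gaussian, and we prove nothing about trained models. For scale, take the values $\kappa_0=0.108$ and $H=16$ reported by Anonymous (2026), with $\sigma=\tau=1$. Then $s$ already exceeds one at $\ell=2$. These sizes are outside the hypotheses of Theorem 1, so the calculation only cautions against extrapolating from the first layer.

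At the threshold our vocabulary and prompt length are quasi-polynomial. We did not optimize the exponents, and whether polynomial sizes suffice is open. The construction uses single-token queries and targets independent of the weights. It matches the risk of continuous prompts, and we do not claim that it imitates each particular one. The limit on text concerns the size of the response and does not bound argmax accuracy, for which tiny margins can suffice. The exact constant remains undetermined when $\tau>0$ and inside the window $s\asymp1$.

## A The upper bound, uniformly over all prompts

**Tools.** For a bounded set $X$ in a Euclidean space, let $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, where $g$ has independent $N(0,1/d)$ coordinates. Let $\operatorname{rad}X=\sup_X|x|$. The width $w$ is nonnegative, additive over Minkowski sums and unchanged by convex hulls.

Let $G$ have $d$ rows and independent $N(0,1/d)$ entries. The Sudakov–Fernique, Chevet and matrix deviation inequalities (Vershynin, 2018, Chapters 7–9) give

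$$w(f(X))\le\operatorname{Lip}(f)\,w(X),\tag{A.1}$$

$$\mathbb E\sup_{X\times X'}|\langle x,Gx'\rangle|\le C\Big(w(X)\operatorname{rad}X'+w(X')\operatorname{rad}X+\frac{\operatorname{rad}X\operatorname{rad}X'}{\sqrt d}\Big),\tag{A.2}$$

$$\mathbb E\sup_X\big||Gx|-|x|\big|\le C\Big(w(X)+\frac{\operatorname{rad}X}{\sqrt d}\Big).\tag{A.3}$$

We also use the chaining bound for averages of squares (Dirksen, 2015). Suppose a function class has subgaussian radius at most $C$ and Talagrand functional $\gamma_2$ in the subgaussian metric. Then the empirical second moments on $4d$ samples have expected uniform deviation at most $C(\theta+\theta^2)$, where $\theta=(\gamma_2+1)/\sqrt d$. For the functions $a\mapsto\varphi(\langle a,y\rangle)$, with $y$ in a subset $X$ of the unit sphere, the majorizing measure theorem gives $\gamma_2\le C\sqrt d\,w(X)$. Since $w(X)\le1$,

$$\mathbb E\sup_{y\in X}\big||\psi_k(y)|^2-1\big|\le C\big(w(X)+d^{-1/2}\big).\tag{A.4}$$

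Finally, $|N(x)-N(x')|\le|x-x'|/\sqrt{|x||x'|}$.

Put $s_k=\Lambda_k\kappa_0$, so that $d^{-1/2}\le\kappa_0\le s_\ell\le Cs$. Let $\kappa_\emptyset\le\kappa$ be the mean cosine under the empty prompt. Rotating the residual space preserves the law of the weights, so each $F(\emptyset,q_i)$ is uniform on the sphere and $\mathbb E|\kappa_\emptyset|\le d^{-1/2}$.

**Lemma A.1.** *If $s_\ell\le1/4$, there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C\sqrt s$ and*

$$\mathbb E\big[1_{\mathcal G}(\bar\kappa-\kappa_\emptyset)\big]\le e^{C\tau^2+C\sqrt s}\,s+d^{-1/2}.$$

*Proof.* **Enclosing sets.** Put $\alpha=\sigma/\sqrt\ell$ and $\alpha'=\tau/\sqrt\ell$. Let $X_0=\{E_1,\dots,E_V\}$ and

$$X_{k-1/2}=X_{k-1}+\alpha\sum_hW_{kh}\operatorname{conv}N(X_{k-1}),\qquad X_k=\{x+\alpha'B_k\psi_k(N(x)):x\in X_{k-1/2}\}.$$

Define $X_j(q)\subseteq X_j$ by starting from the embedding of the last token of $q$, adding the same Minkowski summands and applying the same maps. By induction, $X_j$ contains every depth-$j$ state of every token sequence, and $F(p,q)\in N(X_\ell(q))$ for all $p$. Each set is independent of the matrices in later half-steps.

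**Norms.** Define

$$D_0=\max_{i\le V}\big||E_i|-1\big|,\qquad D_{k-1/2}=\alpha\sum_h\sup_{y,y'\in N(X_{k-1})}|\langle y,W_{kh}y'\rangle|,\qquad D_k=3\alpha'\epsilon_k,$$

$$\epsilon_k=\sup_{y\in N(X_{k-1/2})}\max\Big\{|\langle y,B_k\psi_k(y)\rangle|,\ \big||B_k\psi_k(y)|-1\big|\Big\}.$$

Taking the inner product with $N(x)$ shows that an attention step lowers $|x|$ by at most $D_{k-1/2}$. After an MLP step the squared norm is at least $|x|^2+\alpha'^2-2\alpha'\epsilon_k(|x|+\alpha')$. So the norm is at least $\sqrt{|x|^2+\alpha'^2}-D_k$. Consequently

$$\inf_{X_j}|x|\ge r_{\lfloor j\rfloor}-\sum_{i\le j}D_i,$$

where indices run over $0,\frac12,1,\dots$. Let $\mathcal G_j$ be the event that $\sum_{i\le j}D_i/\sqrt{s_{\lceil i\rceil}}\le1$. These events decrease, and on $\mathcal G_j$ the infimum is at least $r_{\lfloor j\rfloor}-\sqrt{s_{\lceil j\rceil}}\ge1/2$.

Apply (A.1)–(A.4), conditioning first on $U_{kh}$ or $A_k$. The operator norms of $U_{kh}$ and $A_k/\sqrt d$ have bounded moments. On $\mathcal G_{j-1/2}$ we obtain

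$$\mathbb E[D_j\mid\text{earlier half-steps}]\le\frac C{\sqrt\ell}\big(w(X_{j-1/2})+d^{-1/2}\big).\tag{A.5}$$

Gaussian concentration also gives $\mathbb ED_0\le C\kappa_0$.

**Widths.** Given $g$ and $O_{kh}$, the vector $W_{kh}^\top g$ is distributed as $|O_{kh}^\top g|$ times a fresh copy of $g$. Moreover $\mathbb E|O_{kh}^\top g|\le H^{-1/2}$. On $\mathcal G_{k-1}$, the attention step therefore increases the width of $X_{k-1}$, or of $X_{k-1}(q)$, in conditional expectation by at most

$$\alpha\sqrt H\,w(N(X_{k-1}))\le\beta_{k-1}\big(1+2\sqrt{s_{k-1}}\big)\,w(X_{k-1}).$$

Next consider an MLP step on a set $X$ whose points have norm at least $1/2$. Given $A_k$, the expected new width is

$$\mathbb E|g|\cdot\mathbb E\sup_{x\in X}\big[\langle N(g),x\rangle+\alpha'\langle g',\psi_k(N(x))\rangle\big],$$

with an independent $g'\sim N(0,I_{4d}/d)$. By Jensen's inequality in $|g|$, this is at most the width of the image of $X$ under $x\mapsto(x,\ \alpha'\,\mathbb E|g|\,\psi_k(N(x)))$. By (A.1) and $\mathbb E\|A_k\|^2\le Cd$, the step multiplies the expected width by at most $1+C\tau^2/\ell$.

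We have $\mathbb Ew(X_0)\le\kappa_0$. Telescoping gives $\sum_{k<\ell}\beta_ks_k=s$ and $\sum_{k<\ell}\beta_k\sqrt{s_k}\le C\sqrt{s_\ell}$. Iterating the two steps yields

$$\mathbb E[1_{\mathcal G_j}w(X_j)]\le e^{C\tau^2+C\sqrt s}s_{\lceil j\rceil},\qquad \mathbb E[1_{\mathcal G_\ell}w(X_\ell(q))]\le e^{C\tau^2+C\sqrt s}s.\tag{A.6}$$

**Conclusion.** Take $\mathcal G=\mathcal G_\ell$. Apply Markov's inequality to the defining sum, stopped when it first exceeds one. With (A.5) and (A.6),

$$\Pr(\mathcal G^c)\le\frac{\mathbb ED_0}{\sqrt{s_0}}+\sum_{j>0}\frac{\mathbb E[1_{\mathcal G_{j-1/2}}D_j]}{\sqrt{s_{\lceil j\rceil}}}\le C\sqrt{s_0}+C\sum_{k<\ell}\beta_k\sqrt{s_k}\le C\sqrt s.$$

The event $\mathcal G$ is invariant under rotations of the residual space, so each $z_i$ may be replaced by an independent uniform unit vector. Hence

$$\mathbb E[1_{\mathcal G}\bar\kappa]\le\max_i\mathbb E\big[1_{\mathcal G}\,w(N(X_\ell(q_i)))\big]\big/\mathbb E|g|.$$

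The final normalisation and the division by $\mathbb E|g|$ cost a factor $e^{C\sqrt s}$. Now use (A.6). □

*Proof of Proposition 2.* The claim is trivial if $Js\ge1$ or if $J$ is below a suitable constant. Otherwise $s_\ell\le1/4$ and $\Pr(\mathcal G^c)\le C/\sqrt J$. Apply Markov's inequality to the nonnegative variables $1_{\mathcal G}(\bar\kappa-\kappa_\emptyset)$ and $|\kappa_\emptyset|$, both of which have mean at most $Cs$. □

## B The attaining prompt

Assume the hypotheses of Theorem 1, and take $\lambda$ large. Set

$$t=\lambda^5,\quad m=\lceil e^{\lambda^6}\rceil,\quad M=\lceil e^{\lambda^9}\rceil,\quad T=\lambda^{11},\quad \delta=\frac t{\sqrt d},\quad \varepsilon=\lambda^{-8},\quad \alpha=\frac\sigma{\sqrt\ell}.$$

Put $y_0=\kappa_0-2T/\sqrt d=(1-o(1))\kappa_0$ for text, and $y_0=1$ for continuous prompts. Since $d\ge2\log V\ge2\lambda^{30}$, in both cases

$$y_0\le1,\qquad \delta\le\lambda^{-10}y_0,\qquad T^2/d\le\varepsilon.$$

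### B.1 The forest and its tokens

Give each query a root of *level* $\ell+1$. For each $1\le k<\operatorname{level}(u)$ and each head $h$, a node $u$ has a set $\mathcal C_{kh}(u)$ of $m$ children. These have level $k$ and *label* $(k,h)$. Call $u$ *active at layer $k$* if $k<\operatorname{level}(u)$. The number of nodes is $P=n(1+Hm)^\ell$, so $e^{\lambda^6}\le P\le e^{2\lambda^7}$.

The prompt consists of $M$ copies of one non-query token, the *sink*, followed by the non-root nodes in order of increasing level. Its length is at most $2e^{\lambda^9}$. Each root occupies the next position, in the run for its own query. Children thus precede their parents, and all positions are fixed in advance.

Assign directions by $v_u=z_i$ at root $i$, and $v_c=N(W_{kh}^\top v_u)$ for $c\in\mathcal C_{kh}(u)$. Give the nodes and the sink vectors $g_u\sim N(0,I/d)$, independent of each other and of all matrices. For roots and the sink, $g_u$ is the token's own embedding. For $c\in\mathcal C_{kh}(u)$, the embedding is

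$$x_c^0=g_c+\mu_c,\qquad \mu_c=y_0v_c+\frac T{\sqrt d}\,b_c,\qquad b_c=N\big(K_{kh}^\top R^\top Q_{kh}g_u\big),\tag{B.1}$$

where $R$ is the rotary matrix for the offset between $u$ and $c$. For $y_0=1$ these vectors all have norm $\sqrt2+o(1)$ with high probability, so they form an allowed continuous prompt.

**Lemma B.1 (The vocabulary supplies the shifts).** *For the text value of $y_0$, one randomized pass over the vocabulary selects tokens whose embeddings, jointly with the matrices, are within $o(1)$ in total variation of (B.1).*

*Proof.* Reserve the queries and the sink. Give each non-root node a disjoint bin of at least $V/(2P)$ tokens. Process parents first, so that $\mu_c$ is known before the bin of $c$ is examined.

Let $f$ be the density of $N(\mu_c,I/d)$ relative to $N(0,I/d)$, and let $\Gamma=\exp(\frac12(\sqrt{2\log V}-t)^2)$. Scan the bin, accepting an embedding $E$ with probability $\min\{1,f(E)/\Gamma\}$. Stop at the first acceptance and set $g_c=E-\mu_c$.

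Put $\theta=\sqrt d\,|\mu_c|\le\sqrt{2\log V}-2t$. Under the shifted law, $\log f\sim N(\theta^2/2,\theta^2)$. Since $\log\Gamma\ge\theta^2/2+t\theta$, the event $f>\Gamma$ has probability at most $e^{-t^2/2}$ under that law. So an accepted embedding is within $e^{-t^2/2}$ of the shifted law in total variation, and each trial succeeds with probability at least $1/(2\Gamma)$.

As $V/\Gamma\ge e^{\lambda^{20}}$, the bin is exhausted with probability at most $\exp(-e^{\lambda^{20}}/(4P))$. Sum both errors over the nodes. □

From now on we use the exact law (B.1).

### B.2 The ideal pass

In the *ideal pass*, head $(k,h)$ at an active node $u$ restricts its softmax to $\mathcal C_{kh}(u)$. At every other position it restricts the softmax to the sink copies. All sink copies have one common state, the same in the ideal and true passes, because they only average identical values. Until Section B.5, all states are ideal.

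The state $x_u^{k-1}$ is a function of the matrices below layer $k$, the sink, $x_u^0$, and the embeddings in the subtrees of those children of $u$ whose level is below $k$. Together with (B.1), this gives three facts.

- **(D1)** No embedding depends on an MLP matrix.
- **(D2)** The state $x_u^{k-1}$ depends on $Q_{kh}$ only if $u$ has label $(k,h)$, and then only through $Q_{kh}g_p$, where $p$ is the parent of $u$.
- **(D3)** If $u$ is active at layer $k$, then $v_u$ and $x_u^{k-1}$ do not involve that layer's value and output matrices. The average $a_{kh}(u)$ involves them only through $W_{kh}^\top v_u$. At other positions, $a_{kh}$ does not involve them at all.

We repeatedly use the following fact. If $G$ is a Gaussian matrix and the orthogonal projector $\Pi$ is determined by variables independent of $G$, then $\Pi G$ and $(I-\Pi)G$ are conditionally independent. The same holds for multiplication on the right.

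Unless stated otherwise, each probabilistic estimate below is a conditional Gaussian or Bernstein bound at $t$ standard deviations. Each fails with probability at most $Ce^{-c\lambda^{10}}$, and there are at most $e^{C\lambda^9}$ of them. So all hold together with probability $1-o(1)$. With probability $1-o(1)$, all matrices $Q,K,U,O,B,A/\sqrt d$ also have operator norm at most $C$. We argue deterministically on the intersection of these events and never condition on it.

**Lemma B.2 (Tokens remain recognisable).** *At every depth $j$, for all $u,u'$ among the nodes and the sink, and all non-root nodes $c$,*

$$\langle g_{u'},x_u^j\rangle=1_{\{u=u'\}}+O(\sqrt\ell\,\delta),\qquad \langle b_c,x_c^j\rangle=\frac T{\sqrt d}+O(\sqrt\ell\,\delta),\qquad \tfrac12\le|x_u^j|\le C\sqrt\ell.$$

*Proof.* Let $\theta$ be any of the vectors $g_{u'}$ or $b_c$. Its law is rotation invariant, and it is independent of all $O,U,A,B$ matrices. Hence $\langle\theta,v_u\rangle=O(\delta)$ for every node $u$. Also $\langle g_u,g_{u'}\rangle=1_{\{u=u'\}}+O(\delta)$. Given the $g$'s, each $b_c$ is uniform on the sphere, so $\langle g_u,b_c\rangle=O(\delta)$. This proves the two inner-product estimates at depth zero.

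For an active node with direction $v$ and head average $a$, write

$$\langle\theta,OUa\rangle=\langle\theta,v\rangle\langle v,OUa\rangle+\langle\theta,(I-vv^\top)OUa\rangle.$$

The first term is $O(\delta)$. By (D3), the second is conditionally Gaussian with standard deviation at most $|\theta||Ua|/\sqrt d$, so it too is $O(\delta)$. At other positions the whole expression is conditionally Gaussian. By (D1), so is $\langle\theta,B_k\psi_k\rangle$.

Each half-step thus changes $\langle\theta,x_u\rangle$ by $O(\delta/\sqrt\ell)$, and we sum over the half-steps. The lower norm bound follows by taking $\theta=g_u$. The upper one follows from the operator norm bounds. □

**Lemma B.3 (The heads follow the forest).** *Let $u$ be a node and $u'$ a position visible to it. Their score in head $(k,h)$, computed from ideal states, is*

$$S^{kh}_{uu'}=\frac{T\,1_{\{u'\in\mathcal C_{kh}(u)\}}}{|x_u^{k-1}|\,|x_{u'}^{k-1}|}+O(t\sqrt\ell).$$

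*The unrestricted causal softmax of these scores puts mass at most $\eta=e^{-\lambda^9/2}$ outside the set used by the ideal pass.*

*Proof.* Drop the layer and head indices. Let $I$ be the set of parents of those among $u,u'$ that have label $(k,h)$. Then $|I|\le2$, and $u\in I$ exactly when $u'\in\mathcal C_{kh}(u)$. Write

$$N(x_u)=\sum_{p\in I}c_pg_p+x^\perp,\qquad x^\perp\perp\{g_p:p\in I\}.$$

By Lemma B.2, $c_p=1_{\{p=u\}}/|x_u|+O(\sqrt\ell\,\delta)$.

By (D2), both states depend on $Q$ only through $Qg_p$ for $p\in I$. The contribution of $x^\perp$ to the score is therefore conditionally Gaussian with variance at most $H\|K\|^2$, and is $O(t)$. By the operator norm bounds, the error terms in the $c_p$ contribute $O(\sqrt d\cdot\sqrt\ell\,\delta)=O(t\sqrt\ell)$. If $u\in I$, there remains

$$\frac{\sqrt{dH}\,|K^\top R^\top Qg_u|\,\langle b_{u'},x_{u'}\rangle}{|x_u||x_{u'}|}=\frac T{|x_u||x_{u'}|}+O(t\sqrt\ell).$$

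Here we used $|K^\top R^\top Qg_u|=H^{-1/2}(1+O(\delta))$ and $T\delta\le t$.

For the second claim, note that $t\sqrt\ell\le\lambda^{5.5}$. At an active node, each designated child scores at least $cT/\ell\ge c\lambda^{10}$, while the other positions have total unnormalised weight at most $(M+P)e^{C\lambda^{5.5}}$. At an inactive node, the sinks have weight at least $Me^{-C\lambda^{5.5}}$ and the rest at most $Pe^{C\lambda^{5.5}}$. Both ratios are at most $\eta$. □

### B.3 A scalar recursion

Let $\Phi(\chi)=\mathbb E\varphi(Z)\varphi(Z')$ for standard Gaussians of correlation $\chi$. The Hermite expansion shows that $\Phi$ is Lipschitz on $[-1,1]$, that $\Phi(1)=1$, and that $0\le\Phi(\chi)\le\chi$ on $[0,1]$.

We track a signal $y$, a noise energy $\nu$ and a shared noise energy $\omega$, starting from $(y_0,1,0)$. Put

$$\rho=\frac y{\sqrt{y^2+\nu}},\qquad \chi=\frac{y^2+\omega}{y^2+\nu},\qquad \zeta=\frac{y^2}{(1+y^2)^2}.$$

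The attention and MLP half-steps add to $(y,\nu,\omega)$, respectively,

$$\big(\alpha\sqrt H\rho,\ \ \alpha^2(\chi+H\rho^2),\ \ \alpha^2(\chi+H\rho^2)\big)\qquad\text{and}\qquad\big(0,\ \ \tau^2/\ell,\ \ \tau^2\Phi(\chi)/\ell\big).\tag{B.2}$$

Subscripts denote depth, and $Y=y_\ell-y_0$.

**Lemma B.4.** *We have $1\le\nu_k\le\min\{C,\ r_k^2+Cy_k^2\}$, $\sum_j\zeta_j\le C\sqrt\ell$, $Y\ge cy_0$, and*

$$Ye^{CY}\ge\frac{(\Lambda_\ell-1)\,y_0}{1+Cy_0}.\tag{B.3}$$

*Proof.* By induction $0\le\omega\le\nu$. Each increment of $\nu$ is then $O(1/\ell)$, so $1\le\nu\le C$. We have $\chi\le y^2+\omega$ and $\rho\le y$, and $y$ is nondecreasing. Gronwall's inequality gives $\omega_j\le Cy_j^2$, and then $\nu_k\le r_k^2+Cy_k^2$.

Hence, for a constant $C_1$, the increment $\Delta_k=y_{k+1}-y_k$ satisfies

$$\frac{\beta_ky_k}{1+C_1y_k}\le\Delta_k\le C.$$

Summing gives $Y\ge cy_0$. The same bounds give

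$$\frac{\zeta_k}{\sqrt\ell}\le\frac{C\Delta_k}{(1+y_k)^2}\le C\Big(\frac1{1+y_k}-\frac1{1+y_{k+1}}\Big),$$

which telescopes. Finally,

$$\frac{y_{k+1}e^{C_1y_{k+1}}}{y_ke^{C_1y_k}}\ge1+\frac{\Delta_k(1+C_1y_k)}{y_k}\ge1+\beta_k.$$

So $(y_0+Y)e^{C_1Y}\ge\Lambda_\ell y_0$. Subtract $y_0$ and use $e^{C_1Y}-1\le C_1Ye^{C_1Y}$ to get (B.3). □

### B.4 The ideal pass tracks the recursion

For a node $u$, write $x_u=y_uv_u+\xi_u$ with $\xi_u\perp v_u$.

**Lemma B.5.** *At depth $\ell$, uniformly over the roots, $y_u=(1+o(1))Y$ and $|\xi_u|^2=\nu_\ell+o(1)$.*

*Proof.* Call two nodes *twins* if they descend from the same root along the same sequence of labels. Every node is its own twin. Twins have the same direction, and their $(k,h)$-children are twins.

At depth $j$ consider only nodes of level greater than $\lceil j\rceil$, and define two errors.

- Let $e_j$ be the largest value of $|\log(y_u/y_j)|$ over non-root nodes, or zero if there are none.
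- Let $f_j$ be the largest deviation, over twins $u,u'$, of $\langle\xi_u,\xi_{u'}\rangle$ from $\nu_j$ (if $u=u'$) or from $\omega_j$ (if $u\ne u'$).

Put $Z_j=e_j+\sqrt\ell f_j$. By (B.1), $e_0,f_0\le C\varepsilon$. We prove $Z_j\le\lambda^{-6}$ by induction. A superscript $+$ denotes the value after the next half-step.

**Normalised states.** The logarithm of $y/\sqrt{y^2+\nu}$ has derivative in $[0,1]$ with respect to $\log y$. Its derivative with respect to $\nu$ has size at most $1$ when $\nu\ge1/2$. So for non-root nodes,

$$\big|\log\big(\langle v_u,N(x_u)\rangle/\rho\big)\big|\le e+f.\tag{B.4}$$

The cosine of two twins has the form $(yy'+\omega)/\sqrt{(y^2+\nu)(y'^2+\nu')}$. Its derivatives in $\omega,\nu,\nu'$ are bounded. Its derivative in $\log y$ is

$$\frac{y(y'\nu-y\omega)}{(y^2+\nu)^{3/2}(y'^2+\nu')^{1/2}}=O(\zeta),$$

and symmetrically in $\log y'$. Setting $\omega=0$ covers the product of the two signals. So for distinct twins,

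$$\langle N(x_u),N(x_{u'})\rangle=\chi+O(f+\zeta e),\qquad \langle v_u,N(x_u)\rangle\langle v_u,N(x_{u'})\rangle=\rho^2+O(f+\zeta e).\tag{B.5}$$

**No child dominates.** The norms of the nodes in $\mathcal C_{kh}(u)$ agree up to a factor $1+O(Z_{k-1})$. By Lemma B.3, their scores differ by $O(TZ_{k-1}+t\sqrt\ell)=O(\lambda^{5.5})$. Each therefore receives weight at most $e^{C\lambda^{5.5}}/m\le\varepsilon$.

**Attention step.** Let $u,u'$ be twins active at layer $k$, with direction $v$ and head averages $a_h,a_h'$. Let $v_h=N(W_{kh}^\top v)$ be the direction of their children. Since $|W_{kh}^\top v|=H^{-1/2}(1+O(\delta))$,

$$y_u^+=y_u+\frac\alpha{\sqrt H}\sum_h(1+O(\delta))\langle v_h,a_h\rangle.\tag{B.6}$$

The bound (B.4) passes to convex combinations. In (B.2), the increment of $y$ is at most a fraction $C\alpha$ of the new value. Hence $e^+\le e+C\alpha f+C\varepsilon$.

Let $o_h=N(O_{kh}^\top v)$. By (D3), $a_h$ and $a_h'$ depend on $U_{kh}$ only through $U_{kh}^\top o_h=(1+O(\delta))v_h$. Revealing the rest of $U_{kh}$ gives

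$$\langle U_{kh}a_h,U_{kh}a_h'\rangle=\langle v_h,a_h\rangle\langle v_h,a_h'\rangle+\langle a_h,a_h'\rangle/H+O(\delta).$$

Again by (D3), the matrices $(I-vv^\top)O_{kh}$ are conditionally independent of these vectors and of $\xi_u,\xi_{u'}$. Revealing them gives

$$\langle\xi_u^+,\xi_{u'}^+\rangle=\langle\xi_u,\xi_{u'}\rangle+\alpha^2\sum_h\langle U_{kh}a_h,U_{kh}a_h'\rangle+O(\delta).$$

Expand the averages over children. Pairs of identical children have total weight at most $\varepsilon$, and (B.5) applies to all other pairs. The increment is therefore $\alpha^2(H\rho^2+\chi)$, up to an error that yields

$$f^+\le f+\frac C\ell(f+\zeta e)+C\varepsilon.\tag{B.7}$$

**MLP step.** By (D1), $A_k$ and $B_k$ are independent of the incoming states and of the directions. Thus $y_u^+=y_u+O(\delta)$ and

$$\langle\xi_u^+,\xi_{u'}^+\rangle=\langle\xi_u,\xi_{u'}\rangle+\frac{\tau^2}\ell\Phi\big(\langle N(x_u),N(x_{u'})\rangle\big)+O(\delta).$$

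Since $\delta\le\varepsilon y_0$, we get $e^+\le e+C\varepsilon$. By (B.5) and $\Phi(1)=1$, (B.7) holds again.

**Closing the induction.** In both kinds of step,

$$Z^+\le\Big(1+\frac C\ell+\frac{C\zeta}{\sqrt\ell}\Big)Z+C\sqrt\ell\,\varepsilon.$$

By Lemma B.4, the product of these factors is bounded. So $Z_j\le C\ell^{3/2}\varepsilon\le C\lambda^{-6.5}\le\lambda^{-6}$, as required.

This includes the claim about $|\xi_u|^2$ at the roots. A root starts with $y_u=O(\delta)$. Summing (B.6) and the MLP errors gives $y_u=(1+O(\lambda^{-6}))Y+O(\ell\delta)$ at depth $\ell$. Finally, $\ell\delta=o(y_0)=o(Y)$. □

### B.5 The true pass follows the ideal pass

The leaked mass $\eta$ need not be small relative to $d^{-1/2}$, so a plain Lipschitz estimate is insufficient. We use a norm that gives extra weight to the directions that matter.

Let $\Pi$ project onto the span of all the node vectors $g_u$ and $b_c$. Define

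$$|x|_j=y_0^{-1}\max_{\operatorname{level}(u)>\lceil j\rceil}|\langle v_u,x\rangle|,\qquad \|x\|_j=|x|+\sqrt d\,|\Pi x|+|x|_j.$$

Write $\tilde x$ for true states, and put $\mathrm{err}_j=\max_u\|\tilde x_u^j-x_u^j\|_j$.

**Lemma B.6.** *With probability tending to one, $\mathrm{err}_\ell=o(1)$.*

*Proof.* We first establish three estimates.

**(a) Signal directions.** If $u$ is active at layer $k$, then $W_{kh}^\top v_u$ is a bounded multiple of the direction of a level-$k$ node. Hence $|W_{kh}a|_k\le C|a|_{k-1}$ for every $a$. By (D1), each ideal MLP output has seminorm $O(\delta/y_0)$. Since $|x_u^0|_0\le C$, all ideal states satisfy $|x_u^j|_j\le e^{C\ell}$.

**(b) Scores.** For head $(k,h)$ and any occurring offset, put $\mathcal B(x,x')=\sqrt{dH}\langle Qx,RKx'\rangle$. Let $\Delta=\tilde x_u^{k-1}-x_u^{k-1}$, and let $x'$ be any true or ideal state at depth $k-1$. We claim

$$|\mathcal B(\Delta,x')|+|\mathcal B(x',\Delta)|\le Ct\,\|\Delta\|_{k-1}|x'|.\tag{B.8}$$

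The whole prompt depends on $Q$ only through its restriction to the span of the $g_u$. The component of $\Delta$ in that span contributes at most $C\sqrt d\,|\Pi\Delta||x'|$ to the first term. The other component contributes a conditionally Gaussian variable of size $O(t|\Delta||x'|)$.

For the second term, let $\Pi'$ project onto the span of the vectors $R^\top Qg_u$ that occur in (B.1) for this head. The prompt depends on $K$ only through $\Pi'K$, and the range of $K^\top\Pi'$ lies in that of $\Pi$. Splitting $K=\Pi'K+(I-\Pi')K$ gives the same two bounds.

**(c) Output matrices.** Let $\Pi_k$ project onto the span of the directions of nodes active at layer $k$. The range of $\Pi$ has dimension at most $2P$, has a rotation-invariant law, and is independent of $\Pi_k$. Hence $\mathbb E\|\Pi\Pi_k\|_F^2\le2P^2/d$. By Markov's inequality, with probability $1-o(1)$ we have $\sqrt d\,\|\Pi\Pi_k\|\le P^2$ for all $k$.

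The prompt depends on $O_{kh}$ only through $\Pi_kO_{kh}$. Let $\Delta a$ be the difference between a true and an ideal head average. Gaussian conditioning gives $\sqrt d\,|\Pi(I-\Pi_k)W_{kh}\Delta a|\le C(\sqrt P+t)|\Delta a|$. Together with (a),

$$\|W_{kh}\Delta a\|_k\le CP^2\big(|\Delta a|+|\Delta a|_{k-1}\big).\tag{B.9}$$

Likewise, by (D1), the difference $\Delta\psi$ of true and ideal MLP features satisfies

$$\|B_k\Delta\psi\|_k\le C(\sqrt P+t)|\Delta\psi|.\tag{B.10}$$

**Iteration.** Suppose the errors so far are at most $1/4$, so that true states have norm at least $1/4$. A score equals $\mathcal B(x,x')/(|x||x'|)$, and ideal scores are $O(T)$. By (B.8), true and ideal scores differ by $O(T\,\mathrm{err}_{k-1})$.

Softmax is $2$-Lipschitz from the maximum norm to the sum norm. With Lemma B.3, the true and ideal attention weights therefore differ by $O(T\,\mathrm{err}_{k-1}+\eta)$ in sum norm. Using (a),

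$$|\Delta a|+|\Delta a|_{k-1}\le e^{C\ell}(T\,\mathrm{err}_{k-1}+\eta).$$

Since $Te^{C\ell}=o(P)$, (B.9) and (B.10) give

$$\mathrm{err}_{k-1/2}\le P^3(\mathrm{err}_{k-1}+\eta),\qquad \mathrm{err}_k\le P\,\mathrm{err}_{k-1/2}.$$

Starting from $\mathrm{err}_0=0$, every error is at most $P^{5\ell}\eta\le\exp(10\lambda^8-\lambda^9/2)=o(1)$. This also justifies the supposition. □

## C Proof of Theorem 1

Roots have level $\ell+1$, so Lemma B.6 bounds the error in each direction $z_i$ by $o(y_0)$ and the error in norm by $o(1)$. Combine this with Lemmas B.1, B.4 and B.5. With probability tending to one, the constructed prompt satisfies, uniformly in $i\le n$,

$$\langle z_i,F(p,q_i)\rangle=(1+o(1))\frac Y{\sqrt{Y^2+\nu_\ell}},\qquad 1\le\nu_\ell\le C.\tag{C.1}$$

For text, $y_0=(1-o(1))\kappa_0\to0$, and (B.3) reads $Ye^{CY}\ge(1-o(1))s$.

**Part 1.** We get $Y\ge c\min\{1,s\}$, so (C.1) gives the lower bound. Proposition 2 gives the upper bound.

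**Part 2.** If $s\to\infty$, then $Y\to\infty$, and (C.1) tends to one.

**Part 3.** If $\tau=0$ and $s\to0$, then $Y\ge(1-o(1))s$. Lemma B.4 also gives $\sqrt{Y^2+\nu_\ell}\le1+C(Y+y_0)$. Hence $\kappa\ge(1-o(1))s$ with probability tending to one.

Since $V\to\infty$, we have $d^{-1/2}=o(s)$, so $\kappa_\emptyset=o_{\Pr}(s)$. The nonnegative variable $1_{\mathcal G}(\kappa-\kappa_\emptyset)/s$ is therefore at least $1-o(1)$ with probability tending to one. By Lemma A.1 its mean is at most $1+o(1)$. It thus converges to one in probability, and so does $\kappa/s$.

**Part 4.** For continuous prompts $y_0=1$, and (B.3) gives $Ye^{CY}\ge c(\Lambda_\ell-1)$. The right side is bounded below by a positive constant and tends to infinity with $\ell$. Apply (C.1). □
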